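# Sharp Probabilistic Bounds on the Target-Alignment of Gaussian Kernel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel target-alignment scores a kernel by its agreement with the labels, and in practice it is computed from a finite sample. We determine how reliable this score is for the Gaussian kernel, with $n$ samples in $\mathbb R^p$, in the worst case over distributions and bandwidths. Up to absolute constants and in every dimension, we find the error of the sample alignment, its fluctuation around its mean, and the error of the best estimator. Uniformly consistent estimation is possible if and only if $p=o(\log^2 n)$. The lower bounds are built from distributions on spheres. The upper bounds follow from a new inequality between the means of the kernel at two bandwidths, which shows that these examples are extremal within a factor $\sqrt2$. A case study extends the threshold to the Laplace kernel.

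## 1 INTRODUCTION

The performance of a kernel method depends on the choice of the kernel. Kernel target-alignment (Cristianini et al., 2002) guides this choice by the cosine between the kernel matrix and the label matrix. Since the cosine is computed from a sample, one needs to know its distance from the population value.

Several concentration bounds address this question. Those in (Jia & Liao, 2009) and (Reyhani et al., 2012) use the sample eigenvalues, and the one in (Cortes et al., 2012) uses the norm of the kernel operator. Reyhani et al. also suggest that distance kernels become unreliable in high dimension. These works do not say in which dimension the alignment becomes unreliable, or whether a better bound or a better estimator could prevent it.

We answer both questions for the Gaussian kernel. The worst-case errors are given by two explicit functions $\alpha_p$ and $\gamma_p$, defined in Section 3. Up to absolute constants they are as follows, with $\kappa=1.0835\ldots$

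| Quantity | Every $p$ | Fixed $p$, large $n$ | $p\ge\log^2n$ |
|---|---|---|---|
| Error of the sample alignment | $\alpha_p(n)$ | $2^{p/2}/\sqrt n$ | $1$ |
| Error of the best estimator | $\gamma_p(n^2)/\sqrt n$ | $\kappa^p/\sqrt n$ | $1$ |
| Fluctuation of the sample alignment | $\gamma_p(n)/\sqrt n$ | $\kappa^p/\sqrt n$ | $n^{-1/4}$ |

Thus the sample alignment always concentrates, but from dimension $\log^2n$ on it can concentrate around a wrong value, and no estimator repairs this. The main step is to find the largest alignment compatible with a given dimension and effective rank.

Section 2 fixes notation and reviews earlier bounds. Section 3 contains the main inequality, the extremal examples and the three rates. Section 4 treats other exponential kernels.

## 2 PREVIOUS RESULTS

Except in Section 4, we work in the following setting.

**Assumption 1.** *The pairs $(x_i,y_i)$, $i=1,\dots,n$, are drawn independently from a distribution $P$ on $\mathbb R^p\times\{-1,1\}$. The kernel is $k(x,x')=\exp(-\|x-x'\|^2/2)$, and $[K_n]_{i,j}=k(x_i,x_j)$.*

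Since $P$ is arbitrary, rescaling covers every bandwidth. Primes denote independent copies. Put
$$N(P)=\mathbb E\,yy'k(x,x'),\qquad \rho(P)^2=\mathbb E\,k(x,x')^2,\qquad A(P)=N(P)/\rho(P).$$
The number $A(P)\in[0,1]$ is the population alignment. The sample alignment is its value at the empirical distribution $P_n$:
$$A(K_n)=\frac{Y^\top K_nY}{n\|K_n\|_F}=A(P_n),\qquad Y=(y_1,\dots,y_n)^\top.$$
If $\lambda_i$ are the eigenvalues of the kernel operator, its *effective rank* is
$$r(P)=\Big(\sum\lambda_i\Big)^2\Big/\sum\lambda_i^2=\rho(P)^{-2}.$$
Note that $r(P_n)\le n$. For a distribution $\mu$ of $x$ we write
$$\mathcal E(\beta)=\mathbb E\exp(-\beta\|x-x'\|^2/2),$$
so that $N\le\mathcal E(1)$ and $\rho^2=\mathcal E(2)$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

Theorem 4.1 of (Reyhani et al., 2012) proposes a bound on $P\{|A(K_n)-A(P)|>\epsilon\}$ whose exponent is approximately $-2\epsilon^2\lambda_2(K_n)/(A(K_n)\lambda_1(K_n))$. This exponent is random, so the statement is not literally a tail bound, and we do not use it. It also has no factor that grows with $n$. Our results show how large such a factor can be in a bound that holds for all distributions.

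A deterministic bound is known for the centered version of the alignment.

**Theorem 2.1** (Cortes et al., 2012). *Let $k$ and $l$ be positive definite kernels bounded by one, with centered versions $k_c$ and $l_c$. With probability at least $1-\delta$, their sample and population centered alignments differ by at most*
$$\frac{C}{\min\{\mathbb Ek_c^2,\mathbb El_c^2\}}\sqrt{\frac{\log(6/\delta)}{n}}.$$

The denominator can be arbitrarily small, so a bound of this type gives nothing uniform in $P$, even for $p=1$. The bias of centered alignment is studied in (Chun et al., 2025), and (Xiong et al., 2026) obtain dimension-free bounds for an unnormalized distance. Minimax rates are known for unnormalized kernel discrepancies; see (Kalinke & Szabó, 2024), (Cribeiro-Ramallo et al., 2026) and (Gogolashvili, 2026). The difficulty studied here comes from the normalization.

The classical way to control the normalization is Fourier analysis.

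**Theorem 2.2** (folklore). *We have $\mathcal E(1)\le2^{p/2}\mathcal E(2)$, and hence $A(P)\le 2^{p/2}/\sqrt{r(P)}$.*

Indeed, $\mathcal E(\beta)$ is the integral of $|\hat\mu|^2$ against $\mathcal N(0,\beta I_p)$, and the ratio of the two normal densities is at most $2^{p/2}$. This bound is trivial for $r\le2^p$, so it says nothing about a kernel matrix once $p\ge\log_2n$. To our knowledge, neither a sharp bound in this range nor the rates in the table were known.

## 3 RESULTS

The main inequality is Theorem 3.1. It is motivated by a computation with Gaussian data. If $x\sim\mathcal N(0,sI_p)$ and $y=1$, then $N=(1+2s)^{-p/2}$ and $r=(1+4s)^{p/2}$. For small $s$ this gives $\log A\approx-(\log^2r)/(4p)$. The alignment therefore stays near one until $\log r$ is of order $\sqrt p$, while a sample cannot show an effective rank above $n$. We will see that no distribution keeps its alignment much longer, although the constant $4$ has to be replaced by $8$.

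The function $\sigma(w)=w(1-w)/(1-2w)$ increases from $0$ to $\infty$ on $[0,\frac12)$. Define
$$\omega(s)=\sigma^{-1}(s)=\frac{1+2s-\sqrt{1+4s^2}}2,\qquad \varphi(s)=\int_0^s\frac{\omega(u)}u\,du=\omega(s)+\frac12\log\frac{1+\sqrt{1+4s^2}}2 .$$
With $d_w=1-2w+2w^2$, we have
$$\frac{d\log\sigma}{d\log w}=\frac{d_w}{(1-w)(1-2w)}=1+\frac{w}{(1-w)(1-2w)}.\tag{1}$$

**Theorem 3.1** (Comparison of bandwidths). *For every probability measure $\mu$ on $\mathbb R^p$, the function $v(\beta)\ge0$ defined by*
$$\mathcal E(\beta)=\exp\{-p\,\varphi(\beta\,v(\beta))\}$$
*is nonincreasing in $\beta>0$.*

The statement resembles the concavity of entropy power (Costa, 1985) and the single-crossing property in (Guo et al., 2011). The proof passes through the entropic transport cost from a measure to itself. The link between this cost and kernel norms appears in (Feydy et al., 2019), and its derivatives in the regularization parameter are studied in (Conforti & Tamanini, 2021). A Costa-type inequality along a fixed entropic interpolation is given in (Tamanini, 2020).

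The new ingredient is Lemma 1. Its proof uses the Hubbard–Stratonovich decoupling, familiar from stochastic localization (Eldan, 2013), and the following identity.

**Lemma** (Gaussian divergence, (Nualart, 2006, Section 1.3)). *Let $G\sim\mathcal N(0,I_p)$, and let $V:\mathbb R^p\to\mathbb R^p$ be smooth with a bounded symmetric Jacobian. Then $U=G^\top V(G)-\operatorname{div}V(G)$ satisfies $\mathbb EU=0$ and $\mathbb EU^2=\mathbb E\|V\|^2+\mathbb E\|\nabla V\|_F^2$.*

**Lemma 1.** *Let $(X_1,X_2)$ take finitely many values $(x_i,x_j)\in\mathbb R^p\times\mathbb R^p$, with probabilities of the form $a_ia_je^{-\|x_i-x_j\|^2/2}$. Put $w=\mathbb E\|X_1-X_2\|^2/(2p)$. Then $w<\frac12$, and for every function $g$ the variable $S=g(X_1)+g(X_2)-\frac12\|X_1-X_2\|^2$ satisfies*
$$\mathbb ES^2\ge p\,w^2/d_w .$$

**Proof.** Let $G\sim\mathcal N(0,I_p)$ be independent of the pair, and put $Z=X_1+X_2+G$. The expression $\|x_i-x_j\|^2+\|z-x_i-x_j\|^2$ has no term in $x_i^\top x_j$. So, given $Z=z$, the points $X_1,X_2$ are independent, each with weights proportional to $a_i\exp(z^\top x_i-\|x_i\|^2)$.

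Let $m(z)$ and $\Gamma(z)$ be the mean and covariance of these weights. Both are bounded, and $\nabla m=\Gamma$. By conditional independence and the Cauchy–Schwarz inequality,
$$\mathbb E\operatorname{tr}\Gamma(Z)=pw,\qquad h:=\frac1p\,\mathbb E\|\Gamma(Z)\|_F^2\ge w^2 .$$
Put $b(Z)=\mathbb E[G\mid Z]=Z-2m(Z)$. Since $\mathbb E\|G-b\|^2=2pw$,
$$\mathbb E\,G^\top b=\mathbb E\|b\|^2=p(1-2w).$$
The function $b$ is continuous and unbounded, and $Z$ has a positive density. Hence $w<\frac12$.

For fixed $X_1,X_2$, consider the field $V(G)=(1-w)G-b(X_1+X_2+G)$. Its Jacobian is $2\Gamma(Z)-wI_p$. Therefore
$$\mathbb E\|V\|^2=p(2w-3w^2),\qquad \mathbb E\|\nabla V\|_F^2=p(4h-3w^2).$$
By the divergence lemma, the variable
$$U=(1-w)\|G\|^2-G^\top b(Z)-\operatorname{tr}(2\Gamma(Z)-wI_p)$$
satisfies $\mathbb E[U\mid X_1,X_2]=0$ and $\mathbb EU^2=p(2w-6w^2+4h)$. In particular $\mathbb ESU=0$.

Now substitute $G=Z-X_1-X_2$. The only term of $S+(w/d_w)U$ that involves both points is $X_1^\top X_2$, with coefficient $1+2w(1-w)/d_w=1/d_w$. Thus
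$$S+\frac w{d_w}U=\frac{H}{d_w}+g_1(X_1,Z)+g_2(X_2,Z),\qquad H=(X_1-m(Z))^\top(X_2-m(Z)),$$
with square integrable $g_1,g_2$. By conditional independence, $H$ is orthogonal to $g_1$ and $g_2$, and $\mathbb EH^2=ph$. Taking second moments gives $d_w^2\,\mathbb ES^2+w^2\,\mathbb EU^2\ge ph$. Since $w<\frac12$ and $h\ge w^2$,
$$\frac{d_w^2}p\,\mathbb ES^2\ge(1-4w^2)h-2w^3+6w^4\ge w^2-2w^3+2w^4=w^2d_w.\qquad\square$$

**Proof of Theorem 3.1.** Each $v(\beta)$ is continuous under weak convergence of $\mu$. We may therefore assume that $\mu$ has finitely many atoms $x_i$, at least two, with masses $\mu_i>0$. By rescaling, it suffices to prove $v(\beta)\le s:=v(1)$ for $\beta\ge1$.

Put $c_{ij}=\|x_i-x_j\|^2/2$, and define the probability vector $q_i=\mu_i\sum_j\mu_je^{-c_{ij}}/\mathcal E(1)$. Let
$$F(\beta)=\max_f\Big\{1+2\sum_iq_if_i-\sum_{i,j}q_iq_je^{f_i+f_j-\beta c_{ij}}\Big\}.$$
The objective is concave in $f$. Because of the terms $i=j$, it has a negative definite Hessian and tends to $-\infty$ as $\|f\|\to\infty$. Its maximizer $f(\beta)$ is thus unique, and it is smooth by the implicit function theorem. It is characterized by the condition that
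$$\pi_\beta(i,j)=q_iq_je^{f_i+f_j-\beta c_{ij}}$$
has both marginals equal to $q$. In particular $F(0)=0$.

Let $D=\sum q_i\log(q_i/\mu_i)\ge0$. The choice $f_i=\log(\mu_i/q_i)-\frac12\log\mathcal E(\beta)$ gives
$$F(\beta)\ge-\log\mathcal E(\beta)-2D,\qquad\text{with equality at }\beta=1,\tag{2}$$
because the marginal condition holds at $\beta=1$.

We have $F'(\beta)=\mathbb E_{\pi_\beta}c$. Put $w(\beta)=\beta F'(\beta)/p>0$ and
$$S(i,j)=\beta\,\partial_\beta\log\pi_\beta(i,j)=\beta f_i'(\beta)+\beta f_j'(\beta)-\beta c_{ij}.$$
The marginals do not depend on $\beta$, so $S$ has conditional mean zero given either index. Hence $\beta^2F''=\mathbb E_{\pi_\beta}[\beta cS]=-\mathbb E_{\pi_\beta}S^2$. Lemma 1, applied to the points $\sqrt\beta\,x_i$, gives $w<\frac12$ and
$$\beta w'=w-\frac1p\mathbb E_{\pi_\beta}S^2\le w-\frac{w^2}{d_w}=\frac{w(1-w)(1-2w)}{d_w}.$$
By (1), the function $\sigma(w(\beta))/\beta$ is nonincreasing. Let $u$ be its value at $\beta=1$. Then $w(\beta)\ge\omega(\beta u)$ for $\beta\le1$, and $w(\beta)\le\omega(\beta u)$ for $\beta\ge1$.

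Integrating the first inequality and using (2), we get $p\varphi(u)\le F(1)\le p\varphi(s)$, so $u\le s$. For $\beta\ge1$, the second inequality and (2) now give
$$\log\frac{\mathcal E(1)}{\mathcal E(\beta)}\le F(\beta)-F(1)\le p\int_1^\beta\frac{\omega(ts)}t\,dt=p\varphi(\beta s)-p\varphi(s).$$
This says that $v(\beta)\le s$. $\square$

For $r\ge1$ define
$$\alpha_p(r)=\sqrt r\,e^{-p\varphi(s)},\qquad\text{where } p\,\varphi(2s)=\log r.\tag{3}$$

**Corollary 3.1.** *Every $P$ satisfies $A(P)\le\alpha_p(r(P))$. In particular, for any points and labels,*
$$A(K_n)\le\alpha_p\Big(n^2\Big/\sum_i\lambda_i^2(K_n)\Big).$$

**Proof.** With $s$ as in (3), we have $v(1)\ge v(2)=s$. So $N\le\mathcal E(1)\le e^{-p\varphi(s)}$. $\square$

We record the shape of $\alpha_p$. The right side of (1) is increasing, so $\log\omega$ is strictly concave in $\log s$. Hence $\omega(s)/\omega(2s)$ increases from $\frac12$ to $1$, and
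$$\frac{d\log\alpha_p}{d\log r}=\frac12-\frac{\omega(s)}{\omega(2s)}\in\Big(-\frac12,0\Big).\tag{4}$$
Thus $\alpha_p$ decreases from $1$ to $0$, while $\sqrt r\,\alpha_p(r)=e^{p(\varphi(2s)-\varphi(s))}$ increases from $1$ to $2^{p/2}$. The last limit recovers Theorem 2.2.

Since $\varphi(s)=s-s^2/2+O(s^4)$, we can write $\log(1/\alpha_p(r))=p\,\psi(p^{-1}\log r)$ for a fixed function $\psi(t)=t^2/8+O(t^3)$. By (4), $\psi$ is convex with slope below $\frac12$. Consequently
$$\log\frac1{\alpha_p(r)}\asymp\min\Big\{\log r,\frac{\log^2r}p\Big\},\qquad\text{and}\qquad \log\frac1{\alpha_p(r)}\sim\frac{\log^2r}{8p}\ \text{ if }\log r=o(p).\tag{5}$$

### 3.1 EXTREMAL DISTRIBUTIONS

We now show that Corollary 3.1 is sharp within a factor $\sqrt2$, for all $p$ and $r$. It is convenient to allow mass at infinity.

**Definition 1** (Limit distribution). *A limit distribution is a mixture of up to three components:*

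1. *an ordinary distribution, which has positive weight;*
2. *a remote atom, whose label is a fair coin;*
3. *dust, which is uniform on a separate copy of $[0,1]$ and has label $1$.*

*The kernel equals one on the diagonal. It vanishes between different components and between distinct dust points.*

Placing the atom at $Le_1$ and the dust point $t$ at $(2+t)Le_1$ gives an ordinary distribution. As $L\to\infty$, all kernel values converge to those in Definition 1, and so do $N$, $\rho$, $A$ and $A(K_n)$. The placement does not increase total variation distances. By bounded convergence, all lower bounds below may therefore be proved with limit distributions.

**Theorem 3.2** (Spheres are extremal). *For all $p\ge1$ and $r\ge1$ there is a mixture $P^{(r)}$ of dust and a uniform distribution on a sphere, with all labels equal to $1$, such that*
$$r(P^{(r)})=r,\qquad A(P^{(r)})\ge\alpha_p(r)/\sqrt2 .$$

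**Proof.** For $r=1$ take a point mass. Otherwise take $s$ from (3), and let $\mu$ be uniform on the sphere of radius $\sqrt{ps}$. Then $\mathcal E(\beta)=\mathbb Ee^{-\beta ps(1-\xi)}$, where $\xi$ is the cosine between two independent points. Jensen's inequality gives $\mathcal E(\beta)\ge e^{-\beta ps}$, so $v(0+)\le s$. By Theorem 3.1, $v(2)\le s$, that is, $\mathcal E(2)\ge1/r$.

Next we use a classical type of bound on ratios of Bessel functions; see (Amos, 1974). Let $p\ge2$ and $u=\beta ps$. Let $\tau$ be the mean of the density proportional to $e^{ut}(1-t^2)^{(p-3)/2}$ on $[-1,1]$. Integrating the derivative of $e^{ut}(1-t^2)^{(p-1)/2}$ and applying Jensen's inequality, we obtain $(p-1)\tau\le u(1-\tau^2)$.

With $\tilde s=u/(p-1)$ and $z=\tilde s(1-\tau)$, this reads $z^2-(1+2\tilde s)z+\tilde s\le0$. Hence $z\ge\omega(\tilde s)\ge\omega(\beta s)$, and
$$-\beta\,\frac{d}{d\beta}\log\mathcal E(\beta)=u(1-\tau)\ge(p-1)\,\omega(\beta s).$$
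Integrate from $1$ to $2$ and use $\varphi(2s)-\varphi(s)\le\frac12\log2$:
$$\frac{\mathcal E(1)}{\mathcal E(2)}\ge e^{(p-1)(\varphi(2s)-\varphi(s))}\ge\frac{\sqrt r\,\alpha_p(r)}{\sqrt2}.$$
This also holds for $p=1$, since $\mathcal E(1)\ge\mathcal E(2)$.

Give the sphere the weight $(r\mathcal E(2))^{-1/2}\le1$, and give the rest to dust. Then $\rho^2=1/r$ and $A=\mathcal E(1)/(\sqrt r\,\mathcal E(2))$. $\square$

**Remark 3.1.** *Constant labels are only a convenience. Mixing $P^{(r)}$ equally with a distant copy that has the opposite label gives two balanced, separated classes. This doubles $r$ and divides $A$ by $\sqrt2$.* ◁

### 3.2 ERROR OF THE SAMPLE ALIGNMENT

Corollary 3.1 applies to both the population and the sample. This gives a concentration bound with no unknown quantity in it.

**Theorem 3.3.** *Under Assumption 1, for all $n,p\ge1$ and $t>0$,*
$$P\{|A(K_n)-A(P)|>5(1+t)\,\alpha_p(n)\}\le2e^{-t^2/2}.$$
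*The scale $\alpha_p(n)$ cannot be improved:*
$$\tfrac1{12}\,\alpha_p(n)\le\sup_P\mathbb E|A(K_n)-A(P)|\le8\,\alpha_p(n).$$

**Proof.** Let $\Phi$ be a feature map, so that $\|\Phi(x)\|=1$. Put $M_1=\mathbb E\,y\Phi(x)$ and $M_2=\mathbb E\,\Phi(x)\otimes\Phi(x)$. Then $N=\|M_1\|^2$ and $\rho=\|M_2\|_{HS}$. Hats denote values at $P_n$. With $\delta=\max\{\|\hat M_1-M_1\|,\|\hat M_2-M_2\|_{HS}\}$,
$$|\hat N^{1/2}-N^{1/2}|\le\delta,\qquad|\hat\rho-\rho|\le\delta.\tag{6}$$
Each of the two norms has second moment at most $1/n$, and changes by at most $2/n$ when one observation is replaced. Hence $\mathbb E\delta\le\sqrt{2/n}$, and the bounded difference inequality gives $P\{\delta>(1+t)/\sqrt n\}\le2e^{-t^2/2}$.

Let $B=\sqrt n\,\alpha_p(n)\ge1$. By Corollary 3.1 and (4), every distribution has alignment at most $B\max\{\rho,n^{-1/2}\}$. Since $\hat\rho\ge n^{-1/2}$,
$$\hat A\le B\hat\rho,\qquad A\le B(\hat\rho+\delta).$$
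If $\hat\rho\le\delta$, both alignments lie in $[0,2B\delta]$. Otherwise, using $\hat N\le B\hat\rho^2$,
$$|\hat A-A|\le\frac{\delta(2\hat N^{1/2}+\delta)}{\hat\rho}+\frac{A\delta}{\hat\rho}\le(2\sqrt B+1+2B)\,\delta\le5B\delta .$$
This proves both upper bounds.

Let $W$ denote the supremum. Under $P^{(4n)}$,
$$\mathbb E\hat A\le\sqrt n\,\mathbb E\hat N\le\sqrt n\,(N+1/n)=A/2+n^{-1/2},$$
and $A\ge\alpha_p(4n)/\sqrt2\ge\alpha_p(n)/(2\sqrt2)$. So $W\ge\alpha_p(n)/(4\sqrt2)-n^{-1/2}$.

Now take $x\sim\mathcal N(0,sI_p)$ and $y=1$, with $s\to\infty$. Then $A\to0$, while $\hat A\ge\hat\rho\ge n^{-1/2}$ because $k\ge k^2$. So $W\ge n^{-1/2}$. Adding the two bounds gives $W\ge\alpha_p(n)/(8\sqrt2)$. $\square$

### 3.3 OPTIMAL ESTIMATION AND FLUCTUATION

The lower bound in Theorem 3.3 comes from the diagonal of $K_n$, which an estimator can discard. To describe the remaining error, define
$$\gamma_p(m)=\max_{1\le r\le m}r^{1/4}\alpha_p(r).$$
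By (4), the function $r^{1/4}\alpha_p(r)$ increases until $\omega(s)/\omega(2s)=\frac34$, and decreases afterwards. Solving $\sigma(4w/3)=2\sigma(w)$ gives the turning point $s_*=\sigma\big((13-\sqrt{73})/16\big)$. Therefore
$$\gamma_p(m)=\begin{cases}m^{1/4}\alpha_p(m),&\log m\le c_*p,\\ \kappa^p,&\log m\ge c_*p,\end{cases}\tag{7}$$
where $c_*=\varphi(2s_*)=0.5858\ldots$ and $\kappa=\exp\{\frac34\varphi(2s_*)-\varphi(s_*)\}=1.0835\ldots$

**Theorem 3.4.** *Under Assumption 1, for all $n,p\ge1$,*
$$\inf_{\tilde A}\sup_P\mathbb E|\tilde A-A(P)|\asymp\frac{\gamma_p(n^2)}{\sqrt n},\tag{8}$$
*where $\tilde A$ ranges over all measurable functions of the sample. For $n$ larger than an absolute constant and all $p$,*
$$\sup_P\mathbb E|A(K_n)-\mathbb EA(K_n)|\asymp\frac{\gamma_p(n)}{\sqrt n}.\tag{9}$$

The proof combines Corollary 3.1 and Theorem 3.2 with two standard tools, U-statistics and Le Cam's method. Let $\tilde N$ and $\tilde R$ be the averages of $y_iy_jk(x_i,x_j)$ and $k(x_i,x_j)^2$ over $i\ne j$.

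**Lemma 2.** *Let $n\ge4$ and $n^{-2}\le\eta\le1$. Put $\tilde\rho^2=\tilde R+\eta$ and $\bar\rho^2=\rho^2+\eta$. Then*
$$\mathbb E\big|\tilde N/\tilde\rho-N/\bar\rho\big|\le C\gamma_p(1/\eta)/\sqrt n .$$

**Proof.** A U-statistic with symmetric kernel $g$ has variance at most $4\,\mathbb E(\mathbb E'g)^2/n+4\,\mathbb Eg^2/n^2$, where $\mathbb E'$ integrates one argument (Hoeffding, 1948). The variable $\mathbb E'k^2=\langle\Phi,M_2\Phi\rangle$ lies in $[0,\rho]$ and has mean $\rho^2$. Also $\mathbb E\langle\Phi,M_1\rangle^2=\langle M_1,M_2M_1\rangle\le\rho N$. Therefore
$$\operatorname{Var}\tilde R\le\frac{4\rho^3}n+\frac{4\rho^2}{n^2},\qquad\operatorname{Var}\tilde N\le\frac{4\rho N}n+\frac{4\rho^2}{n^2}.\tag{10}$$
These are at most $8\bar\rho^3/n$ and $8\bar\rho^2/n$, respectively.

We claim that $\mathbb E\tilde\rho^{-2}\le C\bar\rho^{-2}$. This is clear if $\rho^2\le\eta$. Otherwise $n\rho\ge1$, and we take two disjoint subsamples of size $\lfloor n/2\rfloor$. By (10) and Chebyshev's inequality, the version of $\tilde R$ on each is below $\rho^2/2$ with probability at most $C/(n\rho)$. The full statistic is at least one tenth of either version. By independence, $P\{\tilde R<\rho^2/20\}\le C/(n\rho)^2$. Since $\tilde\rho^{-2}\le n^2$, the claim follows.

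Now
$$\Big|\frac{\tilde N}{\tilde\rho}-\frac N{\bar\rho}\Big|\le\frac1{\tilde\rho}\Big(|\tilde N-N|+\frac{N|\tilde R-\rho^2|}{\bar\rho^2}\Big).$$
By the Cauchy–Schwarz inequality, the mean of this is at most $C(1+N\bar\rho^{-3/2})/\sqrt n$. Put $r_0=\min\{r(P),1/\eta\}$. Corollary 3.1 and (4) give $N\le\alpha_p(r_0)/\sqrt{r_0}$, and $\bar\rho^{-3/2}\le r_0^{3/4}$. As $\gamma_p\ge1$, the lemma follows. $\square$

**Proof of Theorem 3.4.** *Upper bound in (8).* The case $n<4$ is trivial. Otherwise use $\tilde A=\tilde N/\sqrt{\tilde R+n^{-2}}$. Lemma 2 bounds its distance from $N/\bar\rho$, and
$$0\le A-\frac N{\bar\rho}\le A\min\Big\{1,\frac1{n\rho}\Big\}\le\alpha_p(r)\min\Big\{1,\frac{r^{1/4}}{\sqrt n}\Big\}\le\frac{\gamma_p(n^2)}{\sqrt n}.$$

*Upper bound in (9).* With $\eta=1/(n-1)$, we have $A(K_n)=\sqrt{1-1/n}\,(\tilde N+\eta)/\tilde\rho$ and $\eta/\tilde\rho\le\sqrt\eta$. By Lemma 2, the mean distance of $A(K_n)$ from a constant is at most $C\gamma_p(n)/\sqrt n$. Its mean distance from its expectation is at most twice as large.

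*Lower bound in (8).* Let $P_*$ have no remote atom, with values $N_*,\rho_*,A_*$ and $n\rho_*\ge1$. For $0\le t\le\frac34$ put
$$Q_t=\frac12P_*+\frac{t\rho_*}2\,(\text{remote atom})+\frac{1-t\rho_*}2\,(\text{dust}).$$
The atom contributes to $\rho$ but not to $N$, so $A(Q_t)=A_*/(2\sqrt{1+t^2})$.

Let $\varepsilon=\frac14(n\rho_*)^{-1/2}\le\frac14$. The alignments of $Q_{1/2}$ and $Q_{1/2+\varepsilon}$ differ by at least $A_*\varepsilon/6$, and
$$\chi^2(Q_{1/2+\varepsilon}\,\|\,Q_{1/2})\le\Big(\frac{\rho_*\varepsilon}2\Big)^2\Big(\frac4{\rho_*}+4\Big)\le\frac1{8n}.$$
The two laws of the sample thus have relative entropy at most $\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$. So the two mean errors of any estimator sum to at least $\frac34A_*\varepsilon/6$, and
$$\inf_{\tilde A}\sup_P\mathbb E|\tilde A-A(P)|\ge\frac{A_*}{64\sqrt{n\rho_*}}.\tag{11}$$
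Take $P_*=P^{(r)}$ and maximize over $r\le n^2$.

*Lower bound in (9).* Take $P_*=P^{(r)}$ with $r\le n$. Then $n\rho_*\ge\sqrt n$, and $N_*\ge\rho_*^2$ because the labels are constant. Sample from $Q_{1/2}$. Let $\mathcal F$ record which observations come from the component $P_*$, together with their values. Among the other $n_1$ observations, the number $J$ at the atom is binomial with parameters $n_1$ and $\rho_*/2$.

Let $\Lambda_1$ and $\Lambda_2$ be the values that $Y^\top K_nY$ and $\|K_n\|_F^2$ would take if all these $n_1$ observations were dust. Averaging over the labels at the atom gives
$$\mathbb E[A(K_n)\mid\mathcal F,J]=g(J),\qquad g(j)=\frac{\Lambda_1}{n\sqrt{\Lambda_2+j(j-1)}}.$$
For large $n$, the following three inequalities hold together with probability at least $\frac12$:
$$n_1\ge n/4,\qquad\Lambda_1\ge n^2N_*/8,\qquad\Lambda_2\le5n^2\rho_*^2.$$
Indeed, the first fails with exponentially small probability. The second fails with probability $O(n^{-1/2})$, by (10) applied to $Q_0$. The third fails with probability at most $\frac14$, because $\mathbb E\Lambda_2\le\frac54n^2\rho_*^2$.

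On this event, $J$ has conditional mean $M\in[n\rho_*/8,n\rho_*/2]$ and variance in $[M/2,M]$. Moreover, $-g'\ge cA_*/(n\rho_*)$ on $[M/2,2M]$. Let $J'$ be a conditionally independent copy of $J$. Since $M\ge\sqrt n/8$, the Berry–Esseen theorem shows that, with conditional probability at least $c$, both lie in this interval and $|J-J'|\ge\sqrt M$. By Jensen's inequality,
$$2\,\mathbb E|A(K_n)-\mathbb EA(K_n)|\ge\mathbb E|g(J)-g(J')|\ge\frac{cA_*}{\sqrt{n\rho_*}}.$$
Apply Theorem 3.2 and maximize over $r\le n$. $\square$

**Corollary 3.2** (Sample size). *Let $\epsilon\to0$ with $\log(1/\epsilon)=o(p)$. The least $n$ for which the worst-case mean error is at most $\epsilon$ satisfies*
$$\log n\sim\sqrt{2p\log(1/\epsilon)}\quad\text{for the best estimator},\qquad\log n\sim\sqrt{8p\log(1/\epsilon)}\quad\text{for }A(K_n).$$

**Proof.** By (5), for any fixed $c$ the solution of $\alpha_p(r)=c\epsilon$ has $\log r\sim\sqrt{8p\log(1/\epsilon)}=o(p)$. In this range (7) gives $\gamma_p(n^2)/\sqrt n=\alpha_p(n^2)$. The rates in Theorem 3.3 and in (8) both decrease in $n$, so the claim follows. $\square$

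Up to lower-order terms in the exponent, the sample alignment needs the square of the optimal sample size.

## 4 CASE STUDY: LAPLACE AND RELATED KERNELS

Theorem 3.1 also gives information about other distance kernels, through a Gaussian kernel that touches them from below. In this section $k(x,x')=\exp(-\|x-x'\|^a)$ with fixed $0<a\le2$. These kernels are positive definite, and $a=1$ gives the Laplace kernel. The proofs of (6) and (11) apply to them unchanged.

**Theorem 4.1.** *For any sequence of dimensions $p=p_n$, the following are equivalent.*

1. *$p_n=o(\log^2n)$.*
2. *$\sup_P\mathbb E|A(K_n)-A(P)|\to0$.*
3. *Some sequence of estimators satisfies $\sup_P\mathbb E|\tilde A-A(P)|\to0$.*

**Proof.** We first show that, for every $0<\epsilon<1$,
$$A(P)\ge\epsilon\quad\text{implies}\quad\log r(P)\le C_{a,\epsilon}\sqrt p.\tag{12}$$
Put $L=\log(1/\rho)$. We may assume that $L$ is large in terms of $a$ and $\epsilon$. With $z=\|x-x'\|^2/L^{2/a}$, concavity gives
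$$W:=k/\rho=e^{L(1-z^{a/2})}\ \ge\ W_0:=e^{aL(1-z)/2}.$$
We have $\mathbb EW^2=1$ and $\mathbb EW\ge\epsilon$. Hence the event $\{\epsilon/4\le W\le4/\epsilon\}$ contributes at least $\epsilon/2$ to $\mathbb EW$. On this event $z=1+O(1/L)$, so $\log(W/W_0)=O(1/L)$ and $W_0\ge W/2$. Thus $\mathbb EW_0\ge\epsilon/4$ and $\mathbb EW_0^2\le1$.

The function $e^{-aL/2}W_0$ is a Gaussian kernel. Its effective rank is at least $e^{aL}$, and its alignment with constant labels is at least $\epsilon/4$. Corollary 3.1 gives $\alpha_p(e^{aL})\ge\epsilon/4$, and (5) gives (12).

Assume statement 1 and fix $\epsilon$. In (6) we have $\delta\le n^{-1/3}$ with probability tending to one, uniformly in $P$. On this event there are two cases. If $\rho>n^{-1/4}$, then $|\hat A-A|\le3\delta/\rho\to0$. If $\rho\le n^{-1/4}$, then $\hat\rho\le2n^{-1/4}$, and (12) puts both alignments below $\epsilon$ for large $n$. This proves statement 2, which implies statement 3.

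Finally, suppose that $(\log^2n)/p_n$ is bounded along a subsequence. Put $L=\log n$. Let $P_*$ have labels $1$ and spherical Gaussian data, scaled so that $\|x-x'\|^2=L^{2/a}\zeta$ with $\zeta\sim\chi_p^2/p$. Jensen's inequality gives $N_*\ge e^{-L}=1/n$. Since $\zeta^{a/2}\ge\min\{\zeta,1\}$,
$$\rho_*^2\le e^{-2L}+(1+4L/p)^{-p/2}\le n^{-2}\big(1+e^{4L^2/p}\big).$$
So $n\rho_*$ is at least one and bounded above, and $A_*\ge1/(n\rho_*)$. By (11), statement 3 fails. $\square$

## 5 CONCLUDING REMARKS

Concentration bounds for kernel target-alignment can be made independent of the distribution and the bandwidth exactly when $p=o(\log^2n)$. For the Gaussian kernel, Theorems 3.3 and 3.4 give the best possible rates up to absolute constants. The threshold has a spectral explanation: a well-aligned kernel in $\mathbb R^p$ can have an effective rank exponential in $\sqrt p$, and no larger. This gives a precise form, for alignment, to the warning about high dimension in (Reyhani et al., 2012).

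The results concern the worst case. The hard distributions have a large effective rank, and when the effective rank is bounded, (6) gives the rate $n^{-1/2}$ in every dimension. We have treated only the uncentered alignment with a bandwidth fixed in advance. For $a<2$ we have found the threshold but not the exact rates.
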